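# Shadows without Light: A Complete Graphical Criterion for Counterfactual Generation off the Data Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal generative models such as CausalVAE are meant to produce images that cannot occur in the data, for example a shadow that disagrees with the light. When effects are functions of their causes, the observed concepts fill a manifold of measure zero, and the do-operation leaves this manifold. We determine exactly which do-operations are nevertheless identified by observational data. The decoder may be any finite circuit of unknown smooth gates, of any depth and width, in which each gate reads at most $k$ units or a prescribed group of concepts. For generic mechanisms, an intervention is identifiable if and only if no group determines all the parents of an intervened concept. This is a max-flow condition on the causal graph. Without groups larger than $k$, all interventions are identifiable exactly when every effect has more than $k$ parents. We also prove stability for each fixed architecture. For decoders that are sums over groups, we show that reconstruction alone identifies concepts and counterfactuals without labels, even when the concepts outnumber the dimension of the data.

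## 1 Introduction

A main reason to learn a causal representation is to ask what an observation would look like after an intervention. CausalVAE, introduced by Yang et al. [19], made this concrete. It encodes an image into causally related concepts, overwrites one of them, propagates the change and decodes the result. Its identifiability theorem concerns latent variables with a density on the whole latent space.

The motivating example of [19] has no such density. In the Pendulum data, the angles of a pendulum and of a light determine the location and the length of a shadow. There are four concepts and two degrees of freedom. Moving the shadow alone requires the decoder at a point off the surface on which it was trained. Perfect labels and the true graph do not help an unrestricted decoder, because any function that vanishes on the surface can be added to it.

We ask when the structure of the decoder removes this ambiguity, and make three contributions.

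1. We give a necessary and sufficient graphical criterion for each do-operation (Theorem 1). It covers every true decoder and every competitor in a class that includes additive decoders, masked slot decoders and all neural networks with smooth activations. Analyticity is not assumed.
2. For a fixed architecture, we reduce genericity to one polynomial inequality and bound the error of the first-order causal effect by a power of the training error (Theorem 2).
3. For decoders that are sums over groups, we remove the labels (Theorem 3).

The main idea is that an identity which holds for generic mechanisms can be differentiated with respect to one mechanism. Changing a mechanism is an intervention, so the differentiated identity contains the interventional effect.

## 2 Related Works

We review identifiability in representation learning, and then the causal and mathematical work closest to our argument.

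### 2.1 Disentanglement and Extrapolation

Disentanglement needs supervision or an inductive bias [11]. Auxiliary labels are used in [7, 19]. Lachapelle et al. [8] prove that additive decoders disentangle and extrapolate to the product of the marginal supports. Brady et al. [3] extend this to interactions of low order. Both assume that the latent support is the closure of its interior. Wiedemer et al. [18] treat a known nonlinear composition function, again on a full-dimensional support. In these works every partial derivative of the decoder is observable. Here the derivatives that leave the manifold are unknown.

Joshi et al. [6] point out that functional constraints between factors fall outside the standard identifiability regime. Šola et al. [16] extrapolate from a union of coordinate axes by using noise that enters inside ridge functions. Our model needs no noise.

### 2.2 Deterministic Causal Relations & Functional Equations

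The complete identification algorithm of Shpitser and Pearl [15] requires positivity. Chen and Darwiche [4] study functional dependencies among discrete variables. Puli et al. [14] handle functional confounders through a redundancy condition on the outcome. Newey et al. [12] identify additive models when the regressors satisfy no additive functional relation.

In geometry, such relations are the abelian relations of a web. It is classical that a generic planar web has none [2, 13]. It is also classical, from work on Hilbert's thirteenth problem, that a generic function is not a smooth superposition of functions of fewer variables [17]. These are the closest precursors of Theorem 1. They do not treat sparse systems of mechanisms or separate one intervention from another. To our knowledge, no graphical criterion for this problem was known.

We borrow several tools. Lemma 1 uses Abel's elimination method [1, 13] and is in the spirit of [17]. The dimension count for Theorem 3 adapts Bol's bound on the rank of a web [2, 13]. Applying field derivations to coefficients is a standard device of differential algebra. Eq. (4) is analogous to Gromov's inversion of generic differential operators [5].

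## 3 Causal Generative Models with Deterministic Effects

We describe the concepts, the do-operation and the decoder in turn. Smooth means $C^\infty$.

### 3.1 From Causes to Concepts

Let $G$ be a directed acyclic graph on $[n]$, with a set $R$ of $d$ roots and a set $N=[n]\setminus R$ of *effects*. Each effect $j$ has parents $P_j$ and a smooth mechanism $g_j:\mathbb R^{P_j}\to\mathbb R$:
$$z_j=g_j(z_{P_j}),\qquad j\in N. \tag{1}$$
The solutions form a $d$-dimensional manifold $M\subset\mathbb R^n$ with coordinates $s=z_R$. A *training region* is a nonempty open subset $V$ of $M$. We assume only that the support of the data contains $V$, so the roots may be dependent. A concept with its own continuous noise does not lower the dimension of the support and is counted as a root.

**Definition 1.** A point $p\in M$ is *generic* if the numbers $p_1,\dots,p_n$ and $\partial^\alpha g_j(p_{P_j})$, for $j\in N$ and $|\alpha|\ge1$, are algebraically independent over $\mathbb Q$. The mechanisms are *generic* if the generic points are dense in $M$.

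This condition does not involve the decoder. By Proposition 1 below, it holds almost surely after an arbitrarily small random perturbation.

### 3.2 The Do-Operation

For $J\subseteq N$, the operation $\mathrm{do}(z_J)$ assigns values to $z_J$ and keeps the other equations. Its possible outcomes form
$$M_J=\{z: z_l=g_l(z_{P_l})\text{ for all }l\in N\setminus J\}.$$
Thus $M_\emptyset=M$ and $M_N=\mathbb R^n$. Interventions on roots only change $s$ and are already included. We parametrize $M_J$ by $Z(s,e)$, with $e\in\mathbb R^J$:
$$Z_R=s,\qquad Z_l=g_l(Z_{P_l})+e_l\quad(l\in N), \tag{2}$$
where $e_l=0$ for $l\notin J$. The data lie in $\{e=0\}$.

### 3.3 Compositional Decoders

Fix $k\ge1$ and a family $\mathcal K$ of subsets of $[n]$, called *groups*, that contains every set of at most $k$ concepts. A larger group might be the attributes of one object.

**Definition 2.** A *circuit* on an open subset of $\mathbb R^n$ is a finite list of functions $w_1,\dots,w_q$, called units, with $w_i=z_i$ for $i\le n$. Each later unit is a sum of two earlier units or a *gate*
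$$w_a=\phi_a(w_{I_a}),\qquad I_a\subseteq[a-1],\qquad I_a\in\mathcal K\ \text{ or }\ |I_a|\le k.$$
Here $\phi_a$ is any smooth function on an open set containing the range of its input. The output is $w_q$. The *wiring* is the circuit with the functions $\phi_a$ left unspecified. A *decoder* is a map into $\mathbb R^D$ whose coordinates are outputs of circuits.

Already for $k=1$, circuits are closed under linear combinations, under products, since $2uv=(u+v)^2-u^2-v^2$, and under division by nonvanishing units. They therefore include softmax masks, attention and all finite feedforward networks with smooth activations.

## 4 Learning Strategy

We explain what training determines, and then give the graph test that decides what follows from it.

### 4.1 Reconstruction

Suppose that the labels give $z$ and that $x=f(z)+\xi$, where $\xi$ has finite variance and $\mathbb E[\xi\mid z]=0$. Every decoder $\tilde f$ that minimizes $\mathbb E\|x-\tilde f(z)\|^2$ then equals $f$ on $V$. Without labels we take $x=f(z)$ and train an encoder $h$ and a decoder $\hat f$. Zero reconstruction loss gives $\hat f(h(x))=x$ on $f(V)$.

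The graph and mechanisms define the intervention, and we treat them as given. They are not used in either loss.

### 4.2 Testing the Causal Graph

For $S\subseteq[n]$, let $\rho(S)$ be the largest number of vertex-disjoint directed paths from $R$ to $S$. Paths of length zero are allowed. This number is computed by one maximum flow.

**Definition 3.** An effect $j$ is *pinned* if $\rho(S\cup P_j)=\rho(S)$ for some group $S\in\mathcal K$.

**Proposition 1.**

(a) *The map $z_S:M\to\mathbb R^S$ has rank at most $\rho(S)$ everywhere, and rank $\rho(S)$ near every generic point.*

(b) *If $\rho(P_j)\le k$, then $j$ is pinned. The converse holds if no group has more than $k$ elements.*

(c) *Add to arbitrary smooth mechanisms independent centred Gaussian processes with covariance $\sigma^2e^{-|z-z'|^2/2}$, where $\sigma>0$. The resulting mechanisms are almost surely generic.*

The proof is in Appendix A. By (a), an effect is pinned when some group locally determines all its parents. That group need not contain any of the parents.

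## 5 Identifiability Analysis

We first treat exact fits with labels, then approximate fits, and finally learning without labels.

**Definition 4.** The operation $\mathrm{do}(z_J)$ is *identifiable* if the following holds for every training region $V$ and all decoders $f,\tilde f$ that agree on $V$. There is a dense open subset of $V$, each point of which has a neighbourhood in $M_J$ on which $f=\tilde f$.

The definition is local because a smooth gate can be changed freely at inputs that it never receives in training. The two decoders may have different wirings and sizes.

**Theorem 1.** *For generic mechanisms, $\mathrm{do}(z_J)$ is identifiable if and only if no element of $J$ is pinned. Moreover:*

1. *Suppose that no element of $J$ is pinned, the mechanisms are analytic, and the decoders $f,\tilde f$ are analytic on $\mathbb R^n$. If $f=\tilde f$ on a training region, then $f=\tilde f$ on all of $M_J$.*
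2. *Suppose that $j\in J$ is pinned. Let $f$ be a decoder defined near a generic point $p$, and let $v\in\mathbb R^D$. There is a decoder $\tilde f$ near $p$ that equals $f$ on $M$ and satisfies $\partial_{e_j}\big((\tilde f-f)\circ Z\big)=v$ at $p$. The difference $\tilde f-f$ is a sum of functions of groups.*

By item 2, the criterion stays necessary if only decoders of the form $\sum_{S\in\mathcal K}f_S(z_S)$ are allowed. So depth and width do not change which interventions are identifiable. If a group meets every path from the roots to $P_j$, the ambiguity persists even when all of $M$ is observed.

**Corollary 1.** *Let the mechanisms be generic.*

(a) *If no group has more than $k$ elements, then all do-operations are identifiable if and only if every effect has more than $k$ parents.*

(b) *Suppose that no effect is pinned, $V$ is connected, and $f,\tilde f$ are additive over the same partition of $[n]$ into groups. If $f=\tilde f$ on $V$, then $f=\tilde f$ on the whole product $\prod_S z_S(V)$.*

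Part (b) is the Cartesian-product extrapolation of [8], now from a support of measure zero. Theorem 1 and Corollary 1 are proved in Appendix B.

Circuits of unbounded size approximate every continuous function on a compact set, so stability requires a fixed architecture. Finitely many derivatives then suffice.

**Theorem 2.** *Fix a wiring and an effect $j$ that is not pinned. There are integers $m,r\ge1$ and a nonzero integer polynomial $\Delta$ in the derivatives $\partial^\alpha g_l$, $1\le|\alpha|\le m$, with the following property. For all smooth mechanisms, generic or not, and every circuit with this wiring and output $F$, the function $u=F\circ Z$ satisfies*
$$|\Delta|\,|\partial_{e_j}u|^r\le C\max_{1\le|\beta|\le m}|\partial_s^\beta u|\qquad\text{at }e=0. \tag{3}$$
*The constant $C$ depends only on $G$, the wiring, and a bound on the derivatives of order at most $m$ of the mechanisms and gates at the point. For sums $F=\sum_{S\in\mathcal K}F_S(z_S)$ one can take $r=1$, and there is an exact formula*
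$$\Delta\,\partial_{e_j}u=\sum_{1\le|\beta|\le m}A_\beta\,\partial_s^\beta u, \tag{4}$$
*where the $A_\beta$ are polynomials in the derivatives of the mechanisms alone.*

Applied to $f$, Eq. (4) computes the effect of an intervention from derivatives of the observed images. Applied to $\tilde f-f$, the theorem gives rates.

**Corollary 2.** *Apply Theorem 2 to a coordinate $F$ of $\tilde f-f$, and let $\ell>m$. Let $U$ be a ball of root values on which $|\Delta|$ is bounded below and the derivatives of the mechanisms and gates up to order $\ell$ are bounded. Let $U'$ be the concentric ball of half the radius, and put $\nu=(\ell-m)/(\ell+d/2)$. If $\|u(\cdot,0)\|_{L^2(U)}\le\varepsilon\le1$, then $|\partial_{e_j}u(\cdot,0)|=O(\varepsilon^{\nu/r})$ on $U'$.*

*If $F$ is additive over a partition into groups, and these hypotheses hold for every effect with $r=1$ and a common $m$, then $|F|=O(\varepsilon^\nu)$ on $\prod_S Z_S(U',0)$.*

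For very smooth additive decoders, the counterfactual error is thus almost linear in the training error. The proofs are in Appendix C.

We now drop the labels. Let $\mathcal B$ consist of $b$ distinct sets of $\kappa$ concepts that cover $[n]$. They may overlap. Take $k=1$, and let the groups be these sets and the sets of size at most one.

**Theorem 3.** *Assume the following.*

1. *The mechanisms are generic and no effect is pinned.*
2. *The true decoder is $f=\sum_{S\in\mathcal B}f_S(z_S)$. On a dense subset of $V$, for each $S$, the vectors $\partial^\alpha f_S(z_S)$ with $1\le|\alpha|\le2\kappa b^2$ are linearly independent.*
3. *The learned decoder is $\hat f=\sum_{T\in\hat{\mathcal B}}\hat f_T(\hat z_T)$, where $\hat{\mathcal B}$ covers the codes by at most $b$ sets of size at most $\kappa$. The $\hat f_T$ and the encoder $h$ are smooth, and $\hat f(h(x))=x$ on $f(V)$.*

*Then every point of a dense open subset of $V$ has a neighbourhood $W$ in $\mathbb R^n$, a bijection $\tau:\mathcal B\to\hat{\mathcal B}$ and a smooth map $\psi$ on $W$ such that each $\psi_{\tau(S)}$ is a diffeomorphic function of $z_S$ alone, and*
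$$h\circ f=\psi\ \text{ on }W\cap M,\qquad \hat f\circ\psi=f\ \text{ on }W.$$

*Suppose also that $\mathcal B$ is a partition, $V$ is connected, and the maps $g_j,f_S,\hat f_T,h$ are analytic. Then one bijection $\tau$ has the following property. For any points $p^S\in V$, the code whose block $\tau(S)$ is copied from $h(f(p^S))$ decodes to the true counterfactual $\sum_S f_S(p^S_S)$.*

For $\kappa=1$, the graph condition says that every effect has at least two parents. An additive autoencoder then recovers any number $n$ of concepts from an unlabelled surface, provided the first $2n^2$ derivatives of each component are independent. The proof is in Appendix D.

## 6 Examples

**The Pendulum graph.** Let $1,2$ be roots and let $3,4$ each have parents $\{1,2\}$. With $k=1$ and no larger groups, every intervention is identifiable for generic mechanisms. Now let one unrestricted gate draw the shadow from $(z_3,z_4)$. Since $\rho(\{3,4\})=2=\rho(\{1,2,3,4\})$, both effects become pinned. Adding a third root as a parent of both, such as the length of the rod, restores identifiability.

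**An explicit formula.** A rod of length one hangs at angle $\theta$ from height $H>1$. Under parallel light with inclination parameter $c$, the shadow of its tip falls at $g=\sin\theta+c(H-\cos\theta)$. Let $x=f_1(\theta)+f_2(c)+f_3(g)$, and put
$$A=g_\theta=\cos\theta+c\sin\theta,\qquad B=g_c=H-\cos\theta,\qquad Y=A^{-1}\partial_\theta-B^{-1}\partial_c.$$
Where $A\ne0$, we have $x_{\theta c}/(AB)=f_3''(g)+f_3'(g)\sin\theta/(AB)$. Also $Yg=0$ and $Y\big(\sin\theta/(AB)\big)=1/(A^3B)$. Hence
$$f_3'(g)=A^3B\;Y\!\left(\frac{x_{\theta c}}{AB}\right).$$
This is the classical curvature computation for a three-web [2]. It gives the effect of moving the shadow alone from images in which the shadow never moves alone.

**Genericity is needed.** If $g_j$ is linear, then $z_j-g_j(z_{P_j})$ is additive and vanishes on $M$. The intervention on $j$ is then unidentifiable on every graph. Laws given by elementary formulas are not generic in the sense of Definition 1. For them one must fix an architecture and check a finite condition, as in Theorem 2 and the preceding example.

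## 7 Conclusion

We have characterized the do-operations that observational data identify when effects are generic functions of their causes. The answer depends only on the graph and on which concepts a single gate may read. It is stable for fixed architectures, and for sums over groups it needs no labels.

The results have limits. They assume smooth gates, which excludes ReLU. We have no explicit bounds on $m$ and $r$ in Theorem 2. We also do not learn the direction of the edges. Local data cannot determine it without further assumptions, since $z_3=g(z_1,z_2)$ can be solved for $z_1$ wherever $\partial_1g\ne0$.

## Appendix A. Proof of Proposition 1

(a) Give the edge $i\to l$ the weight $\partial g_l/\partial z_i$. By the chain rule, the entry $\partial z_i/\partial s_t$ of the Jacobian on $M$ is the sum of the weights of the directed paths from $t$ to $i$. Lindström's lemma [10] states that the minor with rows $S'$ and columns $R'$ is the signed sum of the weights of the systems of vertex-disjoint paths from $R'$ onto $S'$.

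Hence all minors of $z_S$ of size larger than $\rho(S)$ vanish. Different systems with the same ends have different edge sets, so some minor of size $\rho(S)$ is a nonzero integer polynomial in the edge weights. It is nonzero at a generic point, and therefore nearby.

(b) If $\rho(P_j)\le k$, let $S\subseteq P_j$ be the endpoints of a largest path system. Then $S\in\mathcal K$ and $\rho(S\cup P_j)=\rho(S)$. Conversely, if a group $S$ with $|S|\le k$ pins $j$, then $\rho(P_j)\le\rho(S\cup P_j)=\rho(S)\le k$.

(c) Write each process as $\sigma e^{-|z|^2/2}\sum_\alpha\xi_\alpha z^\alpha/\sqrt{\alpha!}$ with independent standard normal $\xi_\alpha$. Given the $\xi_\alpha$ with $|\alpha|>m$, its derivatives of orders $0,\dots,m$ at a fixed point are an invertible affine function of the remaining coefficients. So they have a joint density.

Fix $s$ with algebraically independent coordinates and reveal the mechanisms in topological order. The point $z_{P_j}$ depends only on earlier mechanisms. Thus the values $z_j$, $j\in N$, and any finitely many derivatives $\partial^\alpha g_j(z_{P_j})$ have a joint density. There are countably many integer polynomials, so the point of $M$ over $s$ is almost surely generic. Apply this to a countable dense set of such $s$. ∎

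## Appendix B. Identifiability

**Sketch of proof.** Suppose that a circuit vanishes on $M$. Genericity lets us perturb $g_j$ by an arbitrary function $\chi$ of its parents and adjust the gates so that the identity survives to first order. The effect of $j$ on the circuit, multiplied by $\chi$, must then be absorbed by the gates. If no gate determines the parents, this is impossible for all $\chi$ unless the effect is zero. The argument gives vanishing to infinite order. Ordinary differential equations along the level sets of the gates then give vanishing on a neighbourhood.

**Details.** We use the following fact twice.

> **(E)** Let $X$ be a derivation of a field $L$, and let $b_1,\dots,b_t\in L$. There is a monic operator $Q=X^r+a_{r-1}X^{r-1}+\dots+a_0$, with coefficients in $L$, such that $Qb_i=0$ for all $i$.

Indeed, the vectors $(X^lb_1,\dots,X^lb_t)$, $0\le l\le t$, are linearly dependent over $L$.

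### B.1 Eliminating the Gates

In B.1 and B.2, $\mathbb F$ is a field of characteristic zero and $L$ is the fraction field of $\mathbb F[[s]]$. A series is *centred* if it has no constant term.

**Lemma 1.** *Let $v,c_1,\dots,c_t\in\mathbb F[[s]]$, and let $w^1,\dots,w^t$ be finite tuples of centred series. Let $y\ne0$ be a centred series with $dy\notin\operatorname{span}_L(dw^a)$ for each $a$. Suppose that for every $l\ge1$ there are formal series $\psi_1,\dots,\psi_t$ with*
$$v\,y^l=\sum_{a=1}^t c_a\,\psi_a(w^a).$$
*Then $v=0$.*

*Proof.* Choose $L$-linear combinations $X_a$ of the $\partial/\partial s_i$ with $X_aw^a=0$ and $X_ay=1$. We construct operators $\mathcal L_a=Q_a\cdots Q_1$, with $Q_a$ monic in $X_a$, such that $\mathcal L_a$ annihilates $c_i\psi(w^i)$ for all $i\le a$ and all $\psi$.

Start with $\mathcal L_0=1$. By the chain rule,
$$\mathcal L_{a-1}\big(c_a\psi(w^a)\big)=\sum_\mu b_\mu\,(\partial^\mu\psi)(w^a),$$
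with finitely many $b_\mu\in L$ that do not depend on $\psi$. By (E), choose $Q_a$ that annihilates all $b_\mu$. Since $X_a$ annihilates each $(\partial^\mu\psi)(w^a)$, the operator $Q_a$ annihilates the sum. This completes the construction.

Thus $\mathcal L_t(vy^l)=0$ for all $l\ge1$. For $v'\in L$ we have $X_a(v'y^l)=(X_av'+lv'/y)\,y^l$. Put $r=\sum_a\deg Q_a$. It follows that $y^{-l}\mathcal L_t(vy^l)$ is a polynomial in $l$ over $L$, in which $l^r$ has coefficient $v/y^r$. This polynomial has infinitely many zeros, so $v=0$. ∎

### B.2 Differentiating with Respect to a Mechanism

Let the mechanisms now be centred series over $\mathbb F$, and define $Z(s,e)$ by Eq. (2). A *formal circuit* follows the wiring rules of Definition 2, with centred series as gates. An *extended* circuit may also use the *mechanism gates* $\partial^\alpha g_l(z_{P_l})$ with $l\in N\setminus J$. In the formal setting their constant terms are removed. We evaluate all units at $z=Z(s,e)$.

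**Lemma 2.** *Suppose that the coefficients of all nonconstant monomials of the mechanisms are jointly algebraically independent over $\mathbb Q$, and that no element of $J$ is pinned. If the output $u(s,e)$ of an extended formal circuit satisfies $u(s,0)=0$, then $u=0$.*

*Proof.* Suppose that $u\ne0$. Let $r\ge1$ be the least total degree in $e$ of a monomial of $u$. Choose $j\in J$ and $\beta$ with $|\beta|=r-1$ such that
$$v=(\partial_e^\beta\partial_{e_j}u)(s,0)\ne0.$$

*Step 1: a derivation.* Let $\chi$ be any centred polynomial in $z_{P_j}$. In characteristic zero, a derivation can be prescribed arbitrarily on a transcendence basis and extended to the whole field [9]. Extend the coefficients of the mechanisms to a transcendence basis of $\mathbb F$ over $\mathbb Q$. We obtain a derivation $\delta$ of $\mathbb F$ with
$$g_j^\delta=\chi,\qquad g_l^\delta=0\quad(l\ne j).$$
The superscript means that $\delta$ is applied to every coefficient of a series.

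Each coefficient of a composition of centred series is an integer polynomial in finitely many coefficients. Therefore
$$(\phi(w))^\delta=\phi^\delta(w)+\sum_i(\partial_i\phi)(w)\,w_i^\delta. \tag{5}$$

*Step 2: the derivation acts as an intervention.* Eqs. (2) and (5) give, for $l\in N$,
$$Z_l^\delta=\mathbf 1_{l=j}\,\chi(Z_{P_j})+\sum_{i\in P_l}\partial_ig_l(Z_{P_l})\,Z_i^\delta,$$
$$\partial_{e_j}Z_l=\mathbf 1_{l=j}+\sum_{i\in P_l}\partial_ig_l(Z_{P_l})\,\partial_{e_j}Z_i .$$
Both quantities vanish at the roots. Induction along $G$ gives $Z^\delta=\chi(Z_{P_j})\,\partial_{e_j}Z$.

Continue the induction along the circuit, using Eq. (5). A mechanism gate has $\phi^\delta=0$, because its coefficients are integer multiples of those of some $g_l$ with $l\ne j$. We get
$$u^\delta=\chi(Z_{P_j})\,\partial_{e_j}u+\sum_a c_a\,\phi_a^\delta(w_{I_a}). \tag{6}$$
The sum runs over the ordinary gates. The series $c_a$ is the derivative of the output with respect to unit $a$, and does not depend on $\chi$ or $\delta$.

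Apply $\partial_e^\beta$ to Eq. (6) and set $e=0$. The left side vanishes, because $u^\delta$ has order at least $r$ in $e$. Since $\partial_{e_j}u$ has order at least $r-1$, the first term on the right becomes $\chi(Z_{P_j}(s,0))\,v$. Hence
$$\chi(Z_{P_j}(s,0))\,v=\sum_a\sum_{|\mu|<r}c_{a,\mu}(s)\,(\partial^\mu\phi_a^\delta)\big(w_{I_a}(s,0)\big), \tag{7}$$
where the $c_{a,\mu}$ do not depend on $\chi$ or $\delta$.

*Step 3: the choice of $\chi$.* Work at $e=0$. The span of $dZ_S$ over $L$ has dimension $\rho(S)$. The proof of Proposition 1(a) applies, because the constant terms of the edge weights are algebraically independent.

For each ordinary gate $a$, some $dZ_i$ with $i\in P_j$ lies outside $\operatorname{span}_L(dw_{I_a})$. If $I_a\in\mathcal K$, this follows from $\rho(I_a\cup P_j)>\rho(I_a)$. If $|I_a|\le k$, it follows from $\rho(P_j)>k$, which holds by Proposition 1(b).

For $\lambda\in\mathbb F^{P_j}$ put $y=\sum_i\lambda_iZ_i(s,0)$. Each condition $dy\in\operatorname{span}_L(dw_{I_a})$ defines a proper subspace of $\mathbb F^{P_j}$, and so does the condition $y=0$. Since $\mathbb F$ is infinite, we can choose $\lambda$ outside all of them.

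Take $\chi=(\sum_i\lambda_iz_i)^l$ for $l=1,2,\dots$. Then Eq. (7) is the hypothesis of Lemma 1. So $v=0$, a contradiction. ∎

### B.3 Proof of Theorem 1: Sufficiency

Suppose that no element of $J$ is pinned. Let $F$ be a coordinate of $\tilde f-f$. It is the output of a circuit $w_1,\dots,w_q$, and it vanishes on $V$. The points of $V$ near which $F$ vanishes on $M_J$ form an open set. Since there are finitely many coordinates, it suffices to show that this set is dense.

*Step 1: a countable family of functions.* Regard all functions as functions on $M_J$, with coordinates $z_{R\cup J}$. Let $\mathcal A_n$ be the $\mathbb Q$-algebra generated by $z_1,\dots,z_n$ and the $\partial^\alpha g_l(z_{P_l})$ with $l\in N\setminus J$ and $|\alpha|\ge1$.

For $a>n$, put $\mathcal A_a=\mathcal A_{a-1}$ if unit $a$ is a sum. If it is a gate, adjoin all the functions $(\partial^\mu\phi_a)(w_{I_a})$, $|\mu|\ge0$. Each $\mathcal A_a$ is countable, contains $w_1,\dots,w_a$, and is closed under the coordinate derivatives. Its elements are outputs of extended circuits.

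*Step 2: a good point.* Choose $p\in V$ such that:

(i) $p$ is generic;

(ii) every $u\in\mathcal A_q$ with $u(p)=0$ vanishes on $M$ near $p$;

(iii) each map $w_{I_a}|_M$ has constant rank near $p$.

The generic points form a dense $G_\delta$ set. Condition (ii) excludes the boundaries of countably many closed subsets of $V$. Condition (iii) holds on a dense open set. By Baire's theorem, such points $p$ are dense in $V$.

Replace the mechanisms, units and gates by their Taylor series at $p$, with constant terms removed. Lemma 2 with $\mathbb F=\mathbb R$ gives:

> **(T)** If the output of an extended circuit vanishes on $M$ near $p$, then all its derivatives along $M_J$ vanish at $p$.

We prove the following claim by induction on $a$.

> **Claim.** Every $u\in\mathcal A_a$ with $u(p)=0$ vanishes on $M_J$ near $p$.

For $a=n$, condition (i) shows that such a $u$ is the zero polynomial in the generators. Sums change nothing. So let unit $a$ be a gate, write $w=w_{I_a}$, and assume the claim for $a-1$.

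*Step 3: the level sets of $w$ cross $M$.* Let $L$ now be the set of germs at $p$ of quotients $u/u'$, with $u,u'\in\mathcal A_{a-1}$ and $u'(p)\ne0$. By the induction hypothesis, every nonzero element of $L$ is nonzero at $p$. So $L$ is a field of smooth germs, closed under the coordinate derivatives.

Each minor of the Jacobian of $w$ on $M_J$ is therefore either nonzero at $p$ or zero near $p$. Cramer's rule gives vector fields with coefficients in $\mathcal A_{a-1}$ that annihilate $w$ near $p$ and whose values span $\ker dw(p)$.

We also have $dw(T_pM)=dw(T_pM_J)$. Suppose otherwise. By (iii), $w$ maps a neighbourhood of $p$ in $M$ into a submanifold with tangent space $dw(T_pM)$. Some smooth function $\psi$ vanishes on this submanifold and has a differential that is nonzero on $dw(T_pM_J)$. Then $\psi(w)$ is an allowed gate, and it contradicts (T).

Thus $T_pM+\ker dw(p)=T_pM_J$. Among the vector fields above, choose $X_1,\dots,X_{|J|}$ whose values span a complement of $T_pM$. Put $M^0=M$, and let $M^i$ be the germ of the submanifold swept out from $M^{i-1}$ by the flow of $X_i$. The last of these is a neighbourhood of $p$ in $M_J$.

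*Step 4: propagation.* Let $\mathcal I=\{u\in\mathcal A_a:u(p)=0\}$. By (ii), its elements vanish on $M^0$ near $p$. By (T), $X_i\mathcal I\subseteq\mathcal I$.

Suppose that every element of $\mathcal I$ vanishes on $M^{i-1}$ near $p$, and let $u\in\mathcal I$. Write $u=\sum_\mu b_\mu\psi_\mu(w)$, a finite sum with $b_\mu\in\mathcal A_{a-1}$ and smooth $\psi_\mu$. By (E), some monic operator $Q$ in $X_i$ with coefficients in $L$ annihilates all $b_\mu$. Since $X_iw=0$, we get $Qu=0$ near $p$.

Along each integral curve of $X_i$, this is a monic linear ordinary differential equation with smooth coefficients. Its finitely many initial values $X_i^lu$ vanish on $M^{i-1}$ near $p$, because $X_i^lu\in\mathcal I$. Hence $u=0$ on $M^i$ near $p$. Induction on $i$ proves the claim.

Since $F\in\mathcal A_q$ and $F(p)=0$, the function $F$ vanishes on $M_J$ near $p$. This proves identifiability. In item 1, $F\circ Z$ is analytic on $\mathbb R^{R\cup J}$ and vanishes on an open set, so it vanishes everywhere. ∎

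### B.4 Proof of Theorem 1: Necessity

Let $S\in\mathcal K$ satisfy $\rho(S\cup P_j)=\rho(S)$, and let $p$ be generic. By Proposition 1(a), the maps $z_S$ and $z_{S\cup P_j}$ have the same constant rank on $M$ near $p$. The constant rank theorem gives smooth functions $a_i$ with $z_i=a_i(z_S)$ on $M$ near $p$, for $i\in P_j$. Put $a_j=g_j(a_{P_j})$ and
$$F(z)=z_j-a_j(z_S)-\sum_{i\in P_j}\partial_ig_j(p_{P_j})\,\big(z_i-a_i(z_S)\big).$$
This is a sum of functions of groups, and it vanishes on $M$ near $p$. At $p$ the differentials of the $a_i$ cancel against that of $a_j$. So $dF=dz_j-\sum_i\partial_ig_j\,dz_i$ at $p$, which equals $de_j$ on $M_J$.

The decoder $\tilde f=f+vF$ proves item 2. For $v\ne0$, the two effects also differ at all nearby points of $M$, so Definition 4 fails.

If $S$ meets every path from $R$ to $P_j$, substitute the mechanisms backwards from $j$ until $S$ is reached. This gives $z_j=a(z_S)$ on all of $M$, where $a$ involves only proper ancestors of $j$. Then $F=z_j-a(z_S)$ gives a global ambiguity. ∎

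### B.5 Proof of Corollary 1

(a) An effect with at most $k$ parents is pinned. Conversely, suppose that all effects have more than $k$ parents, and let $C$ be any set of at most $k$ nodes. Walk backwards from an effect $j$, always to a parent outside $C$. The walk ends at a root, so $C$ misses a path from $R$ to $P_j$. By Menger's theorem, $\rho(P_j)$ is the least size of a set that meets all such paths. Hence $\rho(P_j)>k$, and Proposition 1(b) and Theorem 1 apply.

(b) Write $\tilde f-f=\sum_SF_S(z_S)$. By Theorem 1 with $J=N$, its full differential vanishes on a dense subset of $V$, hence on $V$. The groups are disjoint, so each $dF_S$ vanishes on $z_S(V)$. Since $V$ is connected, each $F_S$ is constant there. These constants sum to zero. ∎

## Appendix C. Stability

### C.1 Proof of Theorem 2

Take $J=\{j\}$. Treat the coefficients $\gamma$ of the centred mechanisms and the coefficients $\omega$ of the centred gates as indeterminates. Let $u_\beta$ be the coefficient of $s^\beta$ in the output, and let $v$ be the coefficient of $e_j$. They lie in $\mathbb Z[\gamma,\omega]$.

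Let $\mathfrak p$ be a prime ideal of $\mathbb Q(\gamma)[\omega]$ that contains every $u_\beta$. Let $\mathbb F$ be the fraction field of the quotient. It contains $\mathbb Q(\gamma)$, so the $\gamma$ remain algebraically independent. Over $\mathbb F$ we have $u(s,0)=0$, and Lemma 2 gives $v\in\mathfrak p$.

The intersection of the primes that contain an ideal is its radical. So some power $v^r$ lies in the ideal generated by the $u_\beta$. Clearing denominators gives a finite identity of integer polynomials
$$\Delta(\gamma)\,v^r=\sum_\beta A_\beta(\gamma,\omega)\,u_\beta,\qquad\Delta\ne0.$$
Let $m$ bound all orders that occur. Substitute the Taylor coefficients of any smooth mechanisms and gates at any point of $M$. Taylor coefficients and derivatives differ only by factorials, so Eq. (3) follows.

For sums over groups, $v$ and the $u_\beta$ are linear forms in $\omega$. Suppose that $v$ were outside the $\mathbb Q(\gamma)$-span of the $u_\beta$. A linear functional would then assign values in $\mathbb Q(\gamma)$ to $\omega$ with all $u_\beta=0$ and $v=1$, contrary to Lemma 2. So $v$ lies in the span, which gives Eq. (4). ∎

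### C.2 Proof of Corollary 2

On a ball of small radius $t$ around a point of $U'$, the function $u(\cdot,0)$ differs by $O(t^\ell)$ from its Taylor polynomial of degree $\ell-1$. Rescale to the unit ball and use the equivalence of norms on these polynomials. For $|\beta|\le m$ this gives
$$|\partial_s^\beta u|=O\big(t^{-|\beta|-d/2}\varepsilon+t^{\ell-|\beta|}\big).$$
With $t$ a small constant times $\varepsilon^{1/(\ell+d/2)}$, the right side is $O(\varepsilon^\nu)$. Eq. (3) gives the first assertion.

For the second, take $J=N$. The derivative $\partial_{e_j}u$ at $e=0$ does not depend on the choice of $J\ni j$. So $u$ and all its first derivatives are $O(\varepsilon^\nu)$ on $U'\times\{0\}$. Since $e_j=z_j-g_j(z_{P_j})$ has bounded derivatives, $dF$ is $O(\varepsilon^\nu)$ on $Z(U',0)$, and so is each $dF_S$.

Let $p$ lie over the centre of $U'$, and write $F(z)=F(p)+\sum_S\big(F_S(z_S)-F_S(p_S)\big)$. Integration along a segment in $U'$ bounds each summand by $O(\varepsilon^\nu)$. ∎

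## Appendix D. Proof of Theorem 3

**Sketch of proof.** Reconstruction is a relation among at most $2b$ functions of few variables. Such relations have few Taylor polynomials of a given degree, so each true component must share its level sets with a learned one. Theorem 1 extends this match off the manifold.

**Details.** Put $\hat z=h\circ f$ on $V$ and $m=2\kappa b^2$.

*Step 1: the true groups are distinct.* Let $S\in\mathcal B$ and $i\in[n]$. At a generic point, $dz_i$ is not in the span of $dz_{S\setminus\{i\}}$ on $M$. Otherwise Proposition 1(a) would give $z_i=a(z_{S\setminus\{i\}})$ on an open part of $M$. Theorem 1 would extend this to an open subset of $\mathbb R^n$, which is absurd. So on a dense open subset of $V$, the spans of the $dz_S$ have dimension $\kappa$ and are pairwise distinct.

Choose $p$ in this set such that assumption 2 holds at $p$, and such that the maps $z_S$, the maps $\hat z_T$ and all pairs of them have constant rank near $p$. These points form a dense open set.

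Sort the maps into $t\le2b$ classes according to the span $E_a\subseteq T_p^*M$ of their differentials. Order the classes by nondecreasing dimension. By the constant rank theorem, all maps in class $a$ are locally functions of one submersion $y^a$ with $y^a(p)=0$, whose differentials at $p$ form a basis of $E_a$. Collecting the terms of $f-\hat f\circ\hat z$ by class gives
$$\sum_{a=1}^tU_a(y^a)=0\quad\text{on }M\text{ near }p. \tag{8}$$

*Step 2: counting relations.* Consider tuples $(q_a)$ of real polynomials of degree at most $m$ without constant term. Let $\mathcal R$ be the space of tuples for which $\sum_aq_a(y^a)$ vanishes to order at least $m+1$ at $p$. Let $\mathcal R_0$ be the space of tuples for which $\sum_aq_a\circ dy^a(p)=0$ on $T_pM$. The homogeneous part of lowest degree of a tuple in $\mathcal R$ lies in $\mathcal R_0$. Filtering by lowest degree gives $\dim\mathcal R\le\dim\mathcal R_0$.

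For $i<a$ we have $E_a\not\subseteq E_i$. So some tangent vector is annihilated by $E_i$ but not by $E_a$. Differentiation along this vector kills all polynomials in $E_i$. On the polynomials in $E_a$ of degree at most $m$, its kernel has dimension at most
$$\Lambda=\binom{m+\kappa-1}{\kappa-1}.$$

If a tuple in $\mathcal R_0$ has no nonzero entry after the $a$-th, then $q_a$ is killed by the product of these $a-1$ derivatives. The kernel of this product has dimension at most $(a-1)\Lambda$. Filtering by the last nonzero entry gives
$$\dim\mathcal R\le\sum_{a=1}^t(a-1)\Lambda\le b(2b-1)\Lambda.$$

*Step 3: matching.* Suppose that the class of some $z_S$ contains no $\hat z_T$. By Step 1 it contains only $z_S$. So we may take $y^a=z_S-p_S$ and $U_a(y^a)=f_S(z_S)$.

Pair Eq. (8) with a vector of $\mathbb R^D$, and take Taylor polynomials of degree $m$ without constant terms. This gives an element of $\mathcal R$. By assumption 2, the $a$-th entries of these elements include every polynomial of degree at most $m$ without constant term. Therefore
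$$\dim\mathcal R\ge\binom{m+\kappa}{\kappa}-1=\Big(1+\frac m\kappa\Big)\Lambda-1\ge2b^2\Lambda,$$
contrary to Step 2.

So each of the $b$ true classes contains a learned map. There are at most $b$ learned maps, which gives a bijection $\tau$. The map $\hat z_{\tau(S)}$ has rank $\kappa$ and at most $\kappa$ components. Hence $\hat z_{\tau(S)}=\psi^S(z_S)$ on $M$ near $p$, for a local diffeomorphism $\psi^S$.

*Step 4: leaving the manifold.* If a code belongs to both $\tau(S)$ and $\tau(S')$, the corresponding components of $\psi^S(z_S)$ and $\psi^{S'}(z_{S'})$ agree on $M$ near $p$. The maps $\sum_S\hat f_{\tau(S)}(\psi^S(z_S))$ and $f(z)$ agree there too. All of these are sums of functions of groups.

By Theorem 1 with $J=N$, these finitely many identities hold on full neighbourhoods in $\mathbb R^n$ of a dense open set of points of $M$ near $p$. On such a neighbourhood $W$, the $\psi^S$ define a single map $\psi$, and $\hat f\circ\psi=f$. This proves the local statement.

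*Step 5: the analytic case.* Let $\mathcal B$ be a partition, and fix one box $W$ from Step 4 with its bijection $\tau$. A code shared by two blocks would be a function of each of two disjoint sets of coordinates, hence constant. This is impossible for a component of a diffeomorphism, so the learned blocks are disjoint.

The functions $\hat f_{\tau(S)}(\psi^S(z_S))-f_S(z_S)$ have disjoint variables and sum to zero on $W$. They are therefore constants $c_S$ with $\sum_Sc_S=0$. By analyticity,
$$\hat f_{\tau(S)}(\hat z_{\tau(S)})=f_S(z_S)+c_S$$
on all of the connected set $V$. Evaluate this identity at $p^S$ and sum over $S$. ∎
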